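# A Short Proof of the Generalization Bound for Group-invariant Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-invariant coresets save labels in active learning by covering the orbits of a dataset instead of its individual samples. Ayres, Bermudez, de Almeida, and Borsoi bounded their generalization error in terms of a variance, the label uncertainty, and the covering radius. We give a short, self-contained proof of this theorem. One estimate on the centered loss, used at the observed label and at the label of the nearest representative, reduces it to Jensen's and Bernstein's inequalities. Under the same assumptions, the proof halves two terms of the bound and removes the number of classes from a third. A separate argument treats models that depend on the data.

*Index Terms:* active learning, coresets, invariance, generalization bounds.

## I. Introduction

Labels are often the most costly ingredient of a classifier, and *active learning* (AL) seeks to use as few of them as possible. *Coreset* methods do so by labeling a small subset that covers the unlabeled pool. Sener and Savarese [1] justified this strategy with a bound in terms of the covering radius, assuming zero training loss. Other analyses measure coverage by optimal transport [2], [3].

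When the labels are invariant under a group, it suffices to cover the orbits. Ayres et al. [4] developed this idea into the GRINCO framework. Their generalization theorem [4, Theorem 1] is two-sided, allows noisy labels and nonzero training loss, and has a concentration term that adapts to the variance.

The proof in [4], which is the only one we know of, contains two long computations. The first bounds a variance using the law of total variance, Jensen's inequality, and a lemma on data augmentation from [5]. The second follows [1]. It compares the entire label distribution at each sample with that at its representative through a three-term expansion, and then estimates the label noise at the representative separately.

The closest later work is that of Equilbey [6], who re-examined the bound of [1] without a group action. The proof of [6, Proposition 2] changes the label before it moves the point, and thereby avoids a factor equal to the number of classes. That proposition is one-sided, uses Hoeffding's inequality, and requires deterministic labels at the selected points. It therefore does not yield the theorem of [4].

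In this paper, we show that both computations can be avoided. From [4] we keep the centered loss and the use of Jensen's and Bernstein's inequalities. We compare losses in the order used in [6], and observe that the cost of changing the label is another value of the same centered loss. Our contributions are:

- A proof of the full theorem in which one estimate provides the boundedness needed for concentration, the label-uncertainty term, and the label part of the coverage term. It needs no variance decomposition, no result on data augmentation, and no comparison of label distributions. It also gives smaller constants.
- A complementary bound that holds for all models at once, and an example showing that the bound of [4] does not do so at every confidence level. The main proof uses neither.

Section II fixes the setting and recalls the bound of [4]. Section III states and discusses the results, and Section IV concludes. Appendix A proves the generalization theorem, and Appendix B proves the complementary bound.

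## II. Background on invariant coresets and concentration

Let $\mathcal X$ be the input space and $\mathcal Y=\{1,\dots,C\}$ the label set. The dataset $\mathcal D_{\rm full}=\{(\mathbf x_n,y_n)\}_{n=1}^N$ consists of i.i.d. copies of $(\mathbf X,Y)$, and we write $p_c(\mathbf x)=p(Y=c\mid\mathbf x)$. A model $f:\mathcal X\to\Delta_C$ outputs class probabilities. Its population risk under a loss $\mathcal L$ is $\mathscr R(f)=\mathbb E\,\mathcal L(f(\mathbf X),Y)$. All maps are assumed measurable.

### A. Orbit-averaged losses and coresets

A group $G$ acts on $\mathcal X$, and $\mathbb E_g$ denotes expectation under an arbitrary probability measure $\mathbb Q$ on $G$. The *orbit-averaged loss* [5] is

$$\ell(\mathbf x,c)=\mathbb E_g\,\mathcal L(f(g\cdot\mathbf x),c).$$

Orbits are compared through the pseudo-distance $d_{G,h}(\mathbf x,\mathbf x')=\|h(\mathbf x)-h(\mathbf x')\|$, where $h$ is an invariant map that separates them.

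A *weighted representative coreset* is a family $\mathcal C=\{(\bar{\mathbf x}_i,\bar y_i,w_i)\}_{i=1}^K$ with the following weights. Each sample $\mathbf x_n$ is assigned to a nearest representative $\bar{\mathbf x}_{i(n)}$, with ties broken arbitrarily, and $w_i=|\{n:i(n)=i\}|/N$. The *label uncertainty* of a representative is $\eta_i=1-p_{\bar y_i}(\bar{\mathbf x}_i)$. The two empirical risks are

$$\hat{\mathscr R}^{\mathbb Q}_{\rm full}(f)=\frac1N\sum_{n=1}^N\ell(\mathbf x_n,y_n),\qquad \hat{\mathscr R}^{\mathbb Q}_{\mathcal C}(f)=\sum_{i=1}^K w_i\,\ell(\bar{\mathbf x}_i,\bar y_i).$$

### B. The GRINCO bound

The assumptions of [4] are the following, for all $\mathbf x,\mathbf x'\in\mathcal X$, $c\in\mathcal Y$, and $g\in G$.

- **A1 (invariance):** $p_c(g\cdot\mathbf x)=p_c(\mathbf x)$.
- **A2 (regularity):** $0\le\mathcal L\le L_{\max}$, and
$$|p_c(\mathbf x)-p_c(\mathbf x')|\le L_p\,d_{G,h}(\mathbf x,\mathbf x'),\qquad |\ell(\mathbf x,c)-\ell(\mathbf x',c)|\le L_{\mathcal L}\,d_{G,h}(\mathbf x,\mathbf x').$$
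- **A3 (coverage):** $d_{G,h}(\mathbf x_n,\bar{\mathbf x}_{i(n)})\le\varepsilon$ for every $n$.

To define the variance term, put

$$\widetilde Z(\mathbf x,c)=\mathcal L(f(\mathbf x),c)-\sum_k p_k(\mathbf x)\,\mathcal L(f(\mathbf x),k).$$

Let $\widetilde\zeta(\mathbf x)$ and $\widetilde\xi(\mathbf x)$ be the mean and variance of $\widetilde Z(\mathbf x,Y)$ when $Y\sim p(\cdot\mid\mathbf x)$. Then [4] sets

$$V(\mathbb Q)=\mathbb E_{\mathbf X}\mathbb E_g\,\widetilde\xi(g\cdot\mathbf X)+\operatorname{Var}_{\mathbf X}\widetilde\zeta(\mathbf X)-\mathbb E_{\mathbf X}\operatorname{Var}_g\widetilde\zeta(g\cdot\mathbf X).$$

Since $\widetilde Z$ is a loss minus its conditional mean, $\widetilde\zeta$ is identically zero. Hence

$$V(\mathbb Q)=\mathbb E_{\mathbf X}\mathbb E_g\sum_c p_c(g\cdot\mathbf X)\,\widetilde Z(g\cdot\mathbf X,c)^2. \tag{1}$$

Theorem 1 of [4] states that, under A1–A3 and with probability at least $1-\gamma$,

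$$
\begin{aligned}
\big|\hat{\mathscr R}^{\mathbb Q}_{\mathcal C}(f)-\mathscr R(f)\big|\le{}&\big|\hat{\mathscr R}^{\mathbb Q}_{\rm full}(f)-\mathscr R(f)\big|+\underbrace{\sqrt{\frac{2V(\mathbb Q)\ln(2/\gamma)}{N}}}_{\rm I}+\underbrace{\frac{2L_{\max}\ln(2/\gamma)}{3N}}_{\rm II}\\
&+\underbrace{2L_{\max}\sum_{i=1}^K w_i\eta_i}_{\rm III}+\underbrace{(L_{\mathcal L}+CL_pL_{\max})\,\varepsilon}_{\rm IV}.
\end{aligned}\tag{2}
$$

Two conventions are implicit in [4]. The loss is nonnegative, which is used there to bound the centered loss by $L_{\max}$. The model is fixed independently of $\mathcal D_{\rm full}$, which is used there to treat the centered losses as i.i.d. We adopt both, and return to them in Remark 1 and Section III-B.

### C. Bernstein's inequality

We use a standard form of Bernstein's inequality [7, Section 2.8]. Its textbook proof is included for completeness.

**Proposition 1.** *Let $Z_1,\dots,Z_N$ be i.i.d. with $\mathbb EZ_1=0$, $|Z_1|\le b$, and $\mathbb EZ_1^2\le v$. For $t>0$, with probability at least $1-2e^{-t}$,*

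$$\Big|\frac1N\sum_{n=1}^N Z_n\Big|\le\sqrt{\frac{2vt}{N}}+\frac{bt}{3N}.$$

*Proof.* We may assume $v>0$. Put $s=\sqrt{Nv/(2t)}$ and $\lambda=1/(s+b/3)$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,

$$\mathbb Ee^{\pm\lambda Z_1}\le1+\frac{\lambda^2v}{2}\sum_{j\ge0}\Big(\frac{\lambda b}{3}\Big)^j=1+\frac{\lambda v}{2s}\le e^{\lambda v/(2s)}.$$

By Markov's inequality, each of $\pm\frac1N\sum_nZ_n$ exceeds $\frac{v}{2s}+\frac{t}{N\lambda}$ with probability at most $e^{-t}$. This threshold equals the stated bound. ∎

## III. Proposed approach: one centered loss at two labels

The argument rests on the *centered loss*

$$Z(\mathbf x,c)=\ell(\mathbf x,c)-\sum_k p_k(\mathbf x)\,\ell(\mathbf x,k). \tag{3}$$

We pass from a sample to its representative in two steps. Replacing the label $y_n$ by $\bar y_{i(n)}$ lowers the loss by exactly $Z(\mathbf x_n,y_n)-Z(\mathbf x_n,\bar y_{i(n)})$. The first of these values averages out over the dataset, and the second is small whenever $\bar y_{i(n)}$ is a probable label. Moving the point, with the label now fixed, changes the loss by at most $L_{\mathcal L}\varepsilon$.

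### A. Generalization

**Theorem 1 (Coreset generalization).** *Fix a model $f$ and $\gamma\in(0,1)$, and assume A1 and A2. With probability at least $1-\gamma$ over $\mathcal D_{\rm full}$, every weighted representative coreset that satisfies A3 obeys*

$$
\begin{aligned}
\big|\hat{\mathscr R}^{\mathbb Q}_{\mathcal C}(f)-\hat{\mathscr R}^{\mathbb Q}_{\rm full}(f)\big|\le{}&\sqrt{\frac{2V(\mathbb Q)\ln(2/\gamma)}{N}}+\frac{L_{\max}\ln(2/\gamma)}{3N}\\
&+L_{\max}\sum_{i=1}^K w_i\eta_i+(L_{\mathcal L}+L_pL_{\max})\,\varepsilon.
\end{aligned}\tag{4}
$$

*In particular, (2) holds.*

The proof is given in Appendix A.

The first two terms of (4) come from the observed labels. Term I of (2) is unchanged, and Term II is halved by the form of Bernstein's inequality in Proposition 1. The group enters through one application of Jensen's inequality. The lemma of [5] is not needed because, as (1) shows, the two summands it contributes to $V(\mathbb Q)$ vanish.

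The last two terms come from a deterministic estimate, so the coreset may depend on the data in any way. Term III is halved. Term IV loses the factor $C$, because the Lipschitz condition is applied to a single class probability for each sample. This extends the constant of [6, Proposition 2] to representatives with noisy labels.

**Remark 1.** The proof uses only that the loss takes values in an interval of length $L_{\max}$. For a signed loss with $|\mathcal L|\le L_{\max}$, (4) thus holds with $2L_{\max}$ in place of $L_{\max}$. This still implies (2) when $C\ge2$.

### B. Data-dependent models

In an AL loop, the model is trained on the queried labels and is therefore not fixed in advance. Equilbey [6, Proposition 1] bounds the difference between the two empirical risks, for any model, in terms of the number of samples whose label differs from that of their representative. Controlling this number for all coresets at once gives the following result, which is proved in Appendix B.

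**Proposition 2.** *Let $\gamma\in(0,1)$. With probability at least $1-\gamma$, simultaneously for all models and weighted representative coresets that satisfy A2 and A3,*

$$\big|\hat{\mathscr R}^{\mathbb Q}_{\mathcal C}(f)-\hat{\mathscr R}^{\mathbb Q}_{\rm full}(f)\big|\le\frac{4L_{\max}\ln(1/\gamma)}{5N}+2L_{\max}\sum_{i=1}^K w_i\eta_i+(L_{\mathcal L}+2L_pL_{\max})\,\varepsilon. \tag{5}$$

We have $\frac45\ln(1/\gamma)\le\frac23\ln(2/\gamma)$ exactly when $\gamma\ge1/32$. For such $\gamma$ and $C\ge2$, the bound (2) therefore holds for data-dependent models too, even with Term I deleted. For general $\gamma$, some restriction on the model is necessary.

**Example 1 (Failure of (2) for a data-dependent model).** Let $G=SO(2)$ act on the unit circle, with $\mathbb Q$ uniform, and let $\mathbf X=\mathbf x_0$ almost surely. Take $N$ divisible by $25$ and $C=100N+1$. Set $p_1\equiv0.99$, and $p_c\equiv0.01/(C-1)$ for $c\ge2$. Use the loss $\mathcal L(\boldsymbol\pi,c)=\mathbf 1\{\pi_c=0\}$ and the coreset $\{(\mathbf x_0,1,1)\}$.

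Let $T$ be the set of observed labels other than $1$. Let $f(\mathbf x_0)$ be the point mass at class $2$, and let $f(\mathbf x)$ be uniform on $\mathcal Y\setminus T$ for $\mathbf x\ne\mathbf x_0$. Then $\ell(\mathbf x,c)=\mathbf 1\{c\in T\}$, so A1–A3 hold with $L_{\max}=1$ and $L_p=L_{\mathcal L}=\varepsilon=0$.

Consider the event $E$ that exactly $0.04N$ labels differ from $1$. On $E$,

$$\hat{\mathscr R}^{\mathbb Q}_{\mathcal C}(f)=0,\qquad\hat{\mathscr R}^{\mathbb Q}_{\rm full}(f)=0.04,\qquad\mathscr R(f)\ge0.99,\qquad V(\mathbb Q)\le\sum_{c\in T}p_c\le4\cdot10^{-6}.$$

Thus (2) requires Terms I–IV to total at least $0.04$. For $\gamma=2e^{-0.027N}$, they total less than $0.001+0.018+0.02=0.039$, so (2) fails on $E$.

The value $0.04N$ is the mode of $\mathrm{Bin}(N,0.04)$, so it has probability at least $1/(N+1)$ under that law. Multiplying by the likelihood ratio gives $\Pr(E)\ge e^{-\kappa N}/(N+1)$, where $\kappa=0.04\ln4+0.96\ln(96/99)<0.026$. Hence $\Pr(E)>\gamma$ for large $N$.

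## IV. Conclusion

We derived the generalization bound for group-invariant coresets from one estimate on the centered loss, together with the inequalities of Jensen and Bernstein. The argument keeps the assumptions and the variance term of [4] and improves the remaining constants. We also gave a bound for data-dependent models. Whether the factor $2$ on the label uncertainty in that bound can be lowered for specific training procedures is left for future work.

## Appendix A: Proof of the Generalization Theorem

*Proof.* By (3), $Z(\mathbf x,c)=\sum_{k\ne c}p_k(\mathbf x)\,[\ell(\mathbf x,c)-\ell(\mathbf x,k)]$. Since $\ell$ takes values in $[0,L_{\max}]$,

$$|Z(\mathbf x,c)|\le L_{\max}\,(1-p_c(\mathbf x)). \tag{A.1}$$

For each $n$, with $i=i(n)$, definition (3) also gives

$$\ell(\mathbf x_n,y_n)-\ell(\bar{\mathbf x}_i,\bar y_i)=Z(\mathbf x_n,y_n)+\underbrace{\ell(\mathbf x_n,\bar y_i)-\ell(\bar{\mathbf x}_i,\bar y_i)-Z(\mathbf x_n,\bar y_i)}_{r_n}. \tag{A.2}$$

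**First term:** The variables $Z(\mathbf x_n,y_n)$ are i.i.d. They have mean zero by (3), and are bounded in absolute value by $L_{\max}$ by (A.1). By A1, $Z(\mathbf x,c)=\mathbb E_g\widetilde Z(g\cdot\mathbf x,c)$. Jensen's inequality, followed by A1 and (1), gives

$$\mathbb E\,Z(\mathbf X,Y)^2\le\mathbb E_{\mathbf X}\mathbb E_g\sum_c p_c(\mathbf X)\,\widetilde Z(g\cdot\mathbf X,c)^2=V(\mathbb Q).$$

Apply Proposition 1 with $t=\ln(2/\gamma)$. With probability at least $1-\gamma$, the quantity $\big|\frac1N\sum_nZ(\mathbf x_n,y_n)\big|$ is at most the sum of the first two terms of (4). This event does not involve the coreset.

**Second term:** By A2 and A3, $1-p_{\bar y_i}(\mathbf x_n)\le\eta_i+L_p\varepsilon$ and $|\ell(\mathbf x_n,\bar y_i)-\ell(\bar{\mathbf x}_i,\bar y_i)|\le L_{\mathcal L}\varepsilon$. Hence (A.1) gives

$$|r_n|\le L_{\mathcal L}\varepsilon+L_{\max}(\eta_{i(n)}+L_p\varepsilon).$$

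**Concluding:** Average (A.2) over $n$. Each index $i$ occurs $Nw_i$ times, so the left side becomes $\hat{\mathscr R}^{\mathbb Q}_{\rm full}(f)-\hat{\mathscr R}^{\mathbb Q}_{\mathcal C}(f)$, and $\eta_{i(n)}$ averages to $\sum_iw_i\eta_i$. The two bounds above then give (4), and the triangle inequality gives (2). ∎

## Appendix B: Proof of the Bound for Data-dependent Models

*Proof.* Define

$$W(\mathbf x,y)=\max_{c\in\mathcal Y}\big[\mathbf 1\{y\ne c\}-2(1-p_c(\mathbf x))\big],$$

which depends on neither the model nor the coreset. With $i=i(n)$, A2 and A3 give

$$
\begin{aligned}
|\ell(\mathbf x_n,y_n)-\ell(\bar{\mathbf x}_i,\bar y_i)|&\le L_{\mathcal L}\varepsilon+L_{\max}\mathbf 1\{y_n\ne\bar y_i\}\\
&\le L_{\mathcal L}\varepsilon+L_{\max}\big(W(\mathbf x_n,y_n)+2\eta_i+2L_p\varepsilon\big).
\end{aligned}
$$

Averaging over $n$ shows that (5) holds whenever $\sum_nW(\mathbf x_n,y_n)\le\frac45\ln(1/\gamma)$. By independence and Markov's inequality, it suffices to prove $\mathbb E[e^{\lambda W(\mathbf x,Y)}\mid\mathbf X=\mathbf x]\le1$ for $\lambda=5/4$.

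Fix $\mathbf x$ and a most probable class $c^*$. Put $q=1-p_{c^*}(\mathbf x)$ and $a=1-2q$. Then $W(\mathbf x,y)\le a$ for every $y$, so we may assume $a>0$. Every other class has probability at most $q$, so $W(\mathbf x,c^*)\le\max\{-2q,-a\}$. The conditional expectation is therefore at most the larger of

$$qe^{\lambda a}+(1-q)e^{-2\lambda q}=e^{-2\lambda q}\big(1+q(e^\lambda-1)\big)\le e^{q(e^\lambda-1-2\lambda)}$$

and

$$qe^{\lambda a}+(1-q)e^{-\lambda a}=\cosh(\lambda a)-a\sinh(\lambda a)=1+\sinh(\lambda a)\big(\tanh(\lambda a/2)-a\big).$$

The first is at most $1$ because $e^{5/4}<7/2$. The second is at most $1$ because $\tanh(\lambda a/2)\le\lambda a/2\le a$. ∎
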